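\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\F}{\mathscr F}
\newcommand{\U}{\mathscr U_c}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf Indefinite Linear-Quadratic Mean-Field Games\\ under Actual Observations: Optimal Nash Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad Chen, Nie and Wu obtained an $O(N^{-1/2})$-Nash equilibrium for an indefinite linear-quadratic partially observed mean-field game with common noise. Their strategies filter the observation of the limiting model, which in general no agent receives. We construct strategies that use only the agent's actual observation and the common observation. We assume a relaxed compensator and a solution of the consistency system, and we let a deviating agent pool all observations. The Nash error then tends to zero. If the noise coefficients are bounded and the observation noise is non-degenerate, a stopped Kalman--Bucy filter has error at most $C\exp(-c(\log\log N)^2)$. Its error is $O(1/N)$ if, in addition, an agent's own state enters her common volatility only through directly observed directions. The bounds persist when the other agents react to the deviation. Both rates are optimal over their classes of games, the first up to the constant $c$. In one explicit game, the least error over all strategies adapted to the actual observations is $\exp(-(\frac12+o(1))(\log\log N)^2)$, so no polynomial rate holds in general.

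\vspace{2mm}\noindent\textbf{Keywords.}\quad Mean-field game, Partial observation, Common noise, Indefinite weights, Output feedback, $\varepsilon$-Nash equilibrium.

\vspace{2mm}\noindent\textbf{AMS subject classification.} 91A16, 49N10, 93E11, 93C41

\section{Introduction}
Fix $T>0$ and a complete probability space with independent standard Brownian motions $W^0$ and $W^i,\overline W^i$, $1\le i\le N$. The common noise $W^0$ is scalar and the others are $d$-dimensional. Together they generate the filtration $\F$, and $W^0$ alone generates $\F^0$. All filtrations are completed. A superscript $(N)$ denotes an average over the agents, as in $x^{(N)}=\frac1N\sum_ix^i$.

\subsection{Motivation}\label{motivation}
We start from a variant of the asset-liability model of \cite{CNW}. Firm $i$ holds the amount $u^i$ in a stock, and its cash balance satisfies
\begin{equation}\label{ex1}
\dd x^i=(Ax^i+Bu^i+b)\dd t+(Dx^i+Fu^i)\dd W^0+\sigma\dd W^i+\bar\sigma\dd\overline W^i .
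\end{equation}
The investor sees the stock price and a noisy signal that mixes the balance with sector averages,
\begin{equation}\label{ex2}
\dd y^i=(Gx^i+\bar Gx^{(N)}+\bar Hu^{(N)})\dd t+\tilde\sigma\dd\overline W^i .
\end{equation}

\textbf{Problem (EX).} Using only $y^i$ and the stock price, each investor seeks to minimize
\[
\tfrac12\E\big[\gamma|x_T^i-\alpha x_T^{(N)}|^2-(x^i_T-\alpha x^{(N)}_T)\big],\qquad\gamma>0 .
\]

A mean-field design replaces the averages in \eqref{ex2} by their limits, but the real signal contains the real averages. Their fluctuation enters every filter, moves every control, and so returns to the signal. When $D\ne0$, the gain of this loop is in general random and unbounded.

We study this loop in the general model of \cite{CNW}. Agent $\mathcal A_i$ has a state $x^i\in\R^n$, a control $u^i\in\R^m$ and an observation $y^i\in\R^n$, and every agent sees $\theta$:
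\begin{equation}\label{model}
\left\{\begin{aligned}
\dd x^i&=(Ax^i+Bu^i+\bar Ax^{(N)}+\bar Bu^{(N)}+b)\dd t+\sigma\dd W^i+\bar\sigma\dd\overline W^i\\
&\quad+(Dx^i+Fu^i+\bar Dx^{(N)}+\bar Fu^{(N)}+\bar b)\dd W^0,&&x^i_0=x,\\
\dd y^i&=(Gx^i+Hu^i+\bar Gx^{(N)}+\bar Hu^{(N)}+\tilde b)\dd t+\tilde\sigma\dd\overline W^i,&&y^i_0=0,\\
\dd\theta&=(I\theta+\check b)\dd t+\check\sigma\dd W^0,&&\theta_0=0 .
\end{aligned}\right.
\end{equation}
Her cost has weights of arbitrary sign:
\begin{equation}\label{cost}
\begin{aligned}
\mathcal J_i(u^i,u^{-i})=\frac12\E\bigg[&\int_0^T\Big\{\langle Q(x^i-\alpha_1x^{(N)})+2q,x^i-\alpha_1x^{(N)}\rangle\\
&\quad+\langle R(u^i-\beta_1u^{(N)})+2r,u^i-\beta_1u^{(N)}\rangle\\
&\quad+2\langle S(u^i-\beta_2u^{(N)}),x^i-\alpha_2x^{(N)}\rangle\Big\}\dd t\\
&+\langle L_T(x^i_T-\alpha_3x_T^{(N)})+2l_T,x^i_T-\alpha_3x^{(N)}_T\rangle\bigg].
\end{aligned}
\end{equation}

\subsection{Literature review and contributions}
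Mean-field games go back to Huang, Caines and Malham\'e \cite{HCM07} and Lasry and Lions \cite{LL}. Approximate equilibria built from Kalman filters appear in \cite{HCM06} and, with a major player, in \cite{CK,FC}. The noise in these models is additive, so the filter gain is deterministic. Partially observed games with common noise, with control-average coupling and with nonlinear dynamics are treated in \cite{BFH}, \cite{LLW} and \cite{SC}, respectively. For fully observed states, Huang and Yang \cite{HY} improved the usual error $O(N^{-1/2})$ to $O(1/N)$, allowing indefinite weights and common noise.

The closest work is that of Chen, Nie and Wu \cite{CNW}. They assume a relaxed compensator and the solvability of an asymmetric Riccati equation, and obtain an $O(N^{-1/2})$-Nash equilibrium of \eqref{model}--\eqref{cost} \cite[Theorems 4.12 and 5.11]{CNW}. Their strategy is a feedback of the \emph{limiting} observation, in which $(x^{(N)},u^{(N)})$ is replaced by its limit. After a deviation, the other agents keep their control processes. We ask what can be achieved when $\mathcal A_i$ has only $(y^i,\theta)$.

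\begin{center}\small
\begin{tabular}{|c|c|c|}
\hline
Literature&Private information used&Nash error\\\hline
Huang \& Yang \cite{HY}&Own state&$O(1/N)$\\\hline
Chen, Nie \& Wu \cite{CNW}&Limiting observation&$O(N^{-1/2})$\\\hline
This paper, (H1)--(H4)&Actual observation&$o(1)$\\\hline
This paper, (H1)--(H5)&Actual observation&$O(e^{-c(\log\log N)^2})$\\\hline
This paper, (H1)--(H5) and (VO)&Actual observation&$O(1/N)$\\\hline
\end{tabular}
\end{center}

Our contributions are the following. Throughout, a deviating agent may pool all observations, as in \cite{CNW}.

(1) Under (H1)--(H4), which ask no more than the hypotheses of \cite{CNW}, there are asymptotic Nash equilibria adapted to the actual observations. They remain so when the others react to a deviation (Theorem \ref{main}(i)). The asymmetric Riccati equation is replaced by solvability of the consistency system. This is necessary for asymptotic equilibria bounded in $L^2$ (Proposition \ref{nec}).

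(2) Let the noise coefficients be bounded and the observation noise non-degenerate (H5). An explicit finite-dimensional filter then has error $O(e^{-c(\log\log N)^2})$. Its error is $O(1/N)$ if also $D^\top D\le CG^\top G$, which we call Condition (VO) (Theorem \ref{main}(ii),(iii)). No smallness of the coupling or of the horizon is added.

(3) Both rates are optimal in the worst case, the first up to $c$ (Theorem \ref{lower}). The lower bounds cover nonlinear and asymmetric strategies. In particular, the rate $N^{-1/2}$ of \cite{CNW} does not carry over to actual observations without further assumptions. Feeding $y^i$ into the unmodified limiting filter can even give infinite cost for every $N$ (Remark \ref{infinite}).

The splitting of states and observations that we use is the backward separation of \cite{WWX,CNW}, and the limiting strategy is that of \cite{CNW}. The lower bound combines three known ideas. These are a Girsanov entropy estimate of the kind used in \cite{BD,La}, Efron's conditioning argument for self-normalized symmetric sums \cite{E}, and the balance between instability and information behind data-rate theorems \cite{NE}.

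\subsection{Notations and terminology}
Matrices carry the Frobenius norm, and $M\gg0$ means that $M_t$ is positive definite uniformly in $t$. For a filtration $\mathscr H$, the space $L^2_{\mathscr H}$ consists of the measurable adapted processes with $\|v\|^2:=\E\int_0^T|v_t|^2\dd t<\infty$. The pathwise $L^2$ and supremum norms are $|\cdot|_2$ and $|\cdot|_\infty$. Constants $C,c>0$ depend only on the coefficients and may change from line to line. We put $\tilde A=A+\bar A$ and define $\tilde B,\tilde D,\tilde F,\tilde G,\tilde H$ in the same way.

Section \ref{sec2} describes the information structure. Section \ref{sec3} treats the limiting problem and defines the feedback rule. Section \ref{sec4} contains the upper and lower bounds, and Section \ref{sec5} returns to Problem (EX). Three lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec2}
The first two assumptions are those of \cite{CNW}. All coefficients are deterministic and measurable.

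\textbf{(H1)} $\sigma,\bar\sigma,\tilde\sigma$ are square integrable, the other coefficients of \eqref{model} are bounded, $\check\sigma^2\gg0$, and $x\in\R^n$.

\textbf{(H2)} $Q,R,S,q,r$ are bounded, $Q,R,L_T$ are symmetric, $l_T\in\R^n$, and $\alpha_1,\alpha_2,\alpha_3,\beta_1,\beta_2\in\R$.

The process $\theta$ generates $\F^0$, so the information of $\mathcal A_i$ is $\F^{y^i}_t=\sigma\{y^i_s,W^0_s:s\le t\}$. Define the following processes, all starting from zero:
\begin{equation}\label{free}
\begin{aligned}
\dd\xi^i&=A\xi^i\dd t+D\xi^i\dd W^0+\sigma\dd W^i+\bar\sigma\dd\overline W^i,\qquad
\dd Y^i=G\xi^i\dd t+\tilde\sigma\dd\overline W^i,\\
\dd\tilde\xi&=\tilde A\tilde\xi\dd t+\tilde D\tilde\xi\dd W^0+\sigma\dd W^{(N)}+\bar\sigma\dd\overline W^{(N)},\\
\dd X[v]&=(AX[v]+Bv)\dd t+(DX[v]+Fv)\dd W^0,\qquad v\in L^2_\F .
\end{aligned}
\end{equation}
Define $\tilde X[v]$ like $X[v]$, with $\tilde A,\tilde B,\tilde D,\tilde F$ as coefficients. The usual estimates for linear SDEs give
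\begin{equation}\label{basic}
\E\big[|X[v]|_\infty^2+|\tilde X[v]|_\infty^2\big]\le C\|v\|^2,\qquad
\E\big[|\xi^{(N)}|^2_\infty+|\tilde\xi|_\infty^2\big]\le C/N .
\end{equation}
For $u^0\in L^2_{\F^0}$, let $x^0$ solve
\begin{equation}\label{x0}
\dd x^0=(\tilde Ax^0+\tilde Bu^0+b)\dd t+(\tilde Dx^0+\tilde Fu^0+\bar b)\dd W^0,\qquad x^0_0=x,
\end{equation}
and put
\[
g^0=\tilde Gx^0+\tilde Hu^0+\tilde b,\qquad h^0=\tilde G\tilde\xi-G\xi^{(N)},\qquad
\mathcal Lv=\tilde G\tilde X[v]-GX[v]+\bar Hv .
\]

\begin{lemma}\label{dec}
Under (H1), for any controls $u^j=u^0+w^j\in L^2_\F$,
\begin{gather}
x^{(N)}=x^0+\tilde\xi+\tilde X[w^{(N)}],\qquad x^i=x^{(N)}+\xi^i-\xi^{(N)}+X[w^i-w^{(N)}],\label{decx}\\
\dd y^i=\dd Y^i+(g^0+GX[w^i]+Hw^i+h)\dd t,\qquad h=h^0+\mathcal Lw^{(N)}.\label{decy}
\end{gather}
\end{lemma}
\begin{proof}
Averaging the state equations gives the first identity, and subtracting the average from the $i$-th equation gives the second. Inserting both into the observation equation gives \eqref{decy}.
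\end{proof}

The term $h$ is the same for all agents. It is absent from the limiting model.

Let $\mathscr H^i$ be generated by $(Y^i,W^0)$. This is the filtration of the control-free limiting observation in \cite{CNW}. Let $\mathscr G$ be generated by
\[
W^0,\quad Y^1,\dots,Y^N,\quad W^{(N)},\quad\overline W^{(N)},
\]
and put $\U=L^2_{\mathscr G}$. By \eqref{decy}, all observations are $\mathscr G$-adapted when the controls lie in $\U$. The same holds for the control-free observations of \cite{CNW}. Hence $\U$ contains both the centralized and the decentralized strategies of that paper.

\begin{definition}
A profile $u=(u^1,\dots,u^N)\in\U^N$ is \emph{implementable} if each $u^i$ is adapted to $\F^{y^i}$, where $y^i$ is the observation that $u$ generates in \eqref{model}.
\end{definition}

\section{The Limiting Control Problem}\label{sec3}
Write \eqref{cost} as $\mathcal Q\big((x^i,u^i),(x^{(N)},u^{(N)})\big)$. The functional $\mathcal Q$ is a continuous quadratic polynomial when pairs are normed by $(\|x\|^2+\E|x_T|^2+\|u\|^2)^{1/2}$. If the averages are replaced by a pair $(x^0,u^0)$ satisfying \eqref{x0}, the state and the cost of $\mathcal A_i$ become
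\[
X^i=x^0+\xi^i+X[u^i-u^0],\qquad J_i(u^i)=\mathcal Q\big((X^i,u^i),(x^0,u^0)\big).
\]

\textbf{(H3)} With $\mathcal R=R+F^\top\Pi F$ and $K=\mathcal R^{-1}(B^\top\Pi+F^\top\Pi D+S^\top)$, there is a symmetric solution of
\begin{equation}\label{ric}
\dot\Pi+\Pi A+A^\top\Pi+D^\top\Pi D+Q-K^\top\mathcal RK=0,\qquad\Pi_T=L_T,\qquad\mathcal R\gg0 .
\end{equation}

By \cite[Lemma 4.14]{CNW}, this is equivalent to the existence of a relaxed compensator, that is, a solution of \eqref{ric} with the two equalities relaxed to ``$\ge0$'' and $\Pi_T\le L_T$.

\subsection{Consistency condition}
Given $u^0\in L^2_{\F^0}$, solve \eqref{x0} and then the linear backward equation
\[
\left\{\begin{aligned}
\dd\varphi&=-\big[A^\top\varphi+D^\top\eta+(1-\alpha_1)Qx^0+(1-\beta_2)Su^0+q\big]\dd t+\eta\,\dd W^0,\\
\varphi_T&=(1-\alpha_3)L_Tx^0_T+l_T .
\end{aligned}\right.
\]
This defines a continuous affine map on $L^2_{\F^0}$,
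\[
\mathcal M(u^0)=B^\top\varphi+F^\top\eta+(1-\alpha_2)S^\top x^0+(1-\beta_1)Ru^0+r .
\]
Let $\partial_v\mathcal Q$ be the derivative of $\mathcal Q$ in its first argument in the direction $(X[v],v)$. It\^o's formula for $\langle\varphi,X[v]\rangle$ gives
\begin{equation}\label{dual}
\partial_v\mathcal Q\big((x^0,u^0),(x^0,u^0)\big)=\E\int_0^T\langle\mathcal M(u^0),v\rangle\dd t,\qquad v\in L^2_\F .
\end{equation}

\textbf{(H4)} The consistency system is solvable: $\mathcal M(u^0)=0$ for some $u^0\in L^2_{\F^0}$.

The asymmetric Riccati equation of \cite{CNW} serves to produce a solution of the form $\varphi=\Sigma x^0+\rho$. We need neither this form nor uniqueness. Whenever (H4) is assumed, we fix one solution.

\subsection{Optimal decentralized strategy}
Let $\hat\xi^i_t=\E[\xi^i_t|\mathscr H^i_t]$. For $\zeta\in L^2_\F$, let $\mathcal T\zeta$ be the solution $w$ of $w=-K(\zeta+X[w])$. It is obtained from a linear SDE with bounded coefficients, so $\mathcal T$ is bounded on $L^2_\F$. The strategy of \cite{CNW} is
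\[
\bar u^i=u^0+\bar w^i,\qquad\bar w^i=\mathcal T\hat\xi^i .
\]
Denote its limiting state by $\bar X^i$. Changing the sign of $(W^i,\overline W^i)$ changes the sign of $\bar w^i$. Thus, given $W^0$, the $\bar w^i$ are independent, identically distributed and centered, and $\|\bar w^{(N)}\|\le CN^{-1/2}$.

\begin{proposition}\label{opt}
Under (H1)--(H4), $\bar u^i$ minimizes $J_i$ on $L^2_{\mathscr H^i}$. Moreover, there is $\lambda>0$, independent of $N$, such that
\begin{equation}\label{coer}
J_i(\bar u^i+v)-J_i(\bar u^i)\ge\lambda\|v\|^2-CN^{-1/2}\|v\|,\qquad v\in\U .
\end{equation}
\end{proposition}
\begin{proof}
Put $\chi=\xi^i+X[\bar w^i]$, $e^i=\xi^i-\hat\xi^i$ and $v^K=v+KX[v]$. By \eqref{dual} and (H4), the derivative of $J_i$ at $\bar u^i$ in the direction $v$ is
\[
\E\int_0^T\big\{\langle Q\chi+S\bar w^i,X[v]\rangle+\langle S^\top\chi+R\bar w^i,v\rangle\big\}\dd t+\E\langle L_T\chi_T,X[v]_T\rangle .
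\]
It\^o's formula for $\langle\Pi\chi,X[v]\rangle$ and \eqref{ric} turn this into $\E\int_0^T\langle\mathcal R(\bar w^i+K\chi),v^K\rangle\dd t$, and $\bar w^i+K\chi=Ke^i$. The same computation for the quadratic term gives
\begin{equation}\label{square}
J_i(\bar u^i+v)-J_i(\bar u^i)=\E\int_0^T\big\{\langle\mathcal RKe^i,v^K\rangle+\tfrac12\langle\mathcal Rv^K,v^K\rangle\big\}\dd t .
\end{equation}
The process $X[v]$ solves a linear SDE with input $v^K$, so $\|v\|\le C\|v^K\|$. The quadratic term is therefore at least $\lambda\|v\|^2$. The linear term vanishes for $v\in L^2_{\mathscr H^i}$.

Now let $v\in\U$. If $\Phi$ is the fundamental matrix of $\dd\Phi=A\Phi\dd t+D\Phi\dd W^0$, then
\begin{equation}\label{Phi}
\xi^j_t=\Phi_t\int_0^t\Phi_s^{-1}(\sigma\dd W^j+\bar\sigma\dd\overline W^j).
\end{equation}
Given $W^0$, the families $(\xi^j,Y^j,W^j,\overline W^j)$ are thus independent, identically distributed and centered Gaussian. Future increments of $W^0$ are independent of $\F_t$, so $\hat\xi^j_t$ is the Gaussian projection of $\xi^j_t$ on $(Y^j_s)_{s\le t}$. Hence $e^i_t-e^{(N)}_t$ is conditionally uncorrelated with every $Y^j_s$, $s\le t$. By symmetry, it is also conditionally uncorrelated with $W^{(N)}$ and $\overline W^{(N)}$. It follows that $\E[e^i_t-e^{(N)}_t|\mathscr G_t]=0$. We may therefore replace $e^i$ by $e^{(N)}$ in \eqref{square}, and $\|e^{(N)}\|^2=\|e^1\|^2/N$.
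\end{proof}

\subsection{Feedback representation}
The explicit rule needs one more assumption.

\textbf{(H5)} $\sigma,\bar\sigma,\tilde\sigma$ are bounded and $\tilde\sigma\tilde\sigma^\top\gg0$.

The faster rate needs the directions that carry common volatility to be observed.

\textbf{Condition (VO)} $D_t^\top D_t\le CG_t^\top G_t$ for some $C$ and almost every $t$.

This holds, for example, if $D=0$ or if $G^\top G\gg0$. The next lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{filter}
Assume (H1) and (H5). The conditional covariance $P_t$ of $\xi^i_t$ given $\mathscr H^i_t$ is $\F^0$-adapted and does not depend on $i$. With $\Gamma=(PG^\top+\bar\sigma\tilde\sigma^\top)(\tilde\sigma\tilde\sigma^\top)^{-1}$, we have $P_0=0$ and
\begin{align}
\dd P&=\big(AP+PA^\top+DPD^\top+\sigma\sigma^\top+\bar\sigma\bar\sigma^\top-\Gamma\tilde\sigma\tilde\sigma^\top\Gamma^\top\big)\dd t+(DP+PD^\top)\dd W^0,\label{P}\\
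\dd\hat\xi^i&=A\hat\xi^i\dd t+D\hat\xi^i\dd W^0+\Gamma(\dd Y^i-G\hat\xi^i\dd t).\label{KB}
\end{align}
The energy $\mathcal E_t=\int_0^t|\Gamma_s|^2\dd s$ satisfies
\begin{equation}\label{tail}
\PP(\mathcal E_T\ge a)\le Ce^{-c(\log a)^2},\qquad a\ge1 .
\end{equation}
If (VO) holds, then $\E e^{c\mathcal E_T}<\infty$ for some $c>0$.
\end{lemma}

We switch the gain off once its energy reaches a threshold. For $N\ge3$, let
\[
a_N=(\log N)^{3/2},\qquad\tau_N=\inf\{t:\mathcal E_t\ge a_N\}\wedge T,\qquad\Gamma^N_t=\Gamma_t\mathbf 1_{\{t\le\tau_N\}} .
\]
The feedback rule of $\mathcal A_i$ is
\begin{equation}\label{rule}
\left\{\begin{aligned}
u^i&=u^0-Kz^i,\qquad z^i_0=0,\\
\dd z^i&=(A-BK)z^i\dd t+(D-FK)z^i\dd W^0+\Gamma^N\big\{\dd y^i-[g^0+(G-HK)z^i]\dd t\big\}.
\end{aligned}\right.
\end{equation}
This is a linear SDE driven by $(y^i,W^0)$ with $\F^0$-adapted coefficients, so $u^i$ is $\F^{y^i}$-adapted.

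\section{$\varepsilon$-Nash Equilibrium}\label{sec4}
\begin{definition}
The \emph{Nash error} of $u\in\U^N$ is
\[
\varepsilon(u)=\max_i\sup_{v\in\U}\big\{\mathcal J_i(u^i,u^{-i})-\mathcal J_i(u^i+v,u^{-i})\big\}.
\]
Suppose $u$ is generated by feedback rules that remain well posed after each such deviation. Then $\varepsilon^{\rm fb}(u)$ is defined in the same way, with $u^{-i}$ in the last term replaced by the controls that the other agents' rules produce against $u^i+v$.
\end{definition}

The first notion is that of \cite{CNW}, with a larger class of deviations.

\subsection{Upper bounds}
\begin{lemma}\label{pert}
Under (H1)--(H4), there are $\delta_0,C>0$ with the following property. Let $N^{-1/2}\le\delta\le\delta_0$, and let $u\in\U^N$ satisfy $\max_j\|u^j-\bar u^j\|\le\delta$. Change $u^i$ by $v\in\U$, and change the other controls in any way for which $u^{(N)}$ moves by $\varrho$ with $\|\varrho\|\le\delta\|v\|$. Then $\mathcal J_i$ decreases by at most $C\delta^2$.
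\end{lemma}
\begin{proof}
We have $\|u^{(N)}-u^0\|\le C\delta$. By \eqref{basic} and \eqref{decx}, the argument of $\mathcal Q$ before the change is within $C\delta$ of $((\bar X^i,\bar u^i),(x^0,u^0))$. The change moves $x^i$ by $X[v]+\tilde X[\varrho]-X[\varrho]$ and $x^{(N)}$ by $\tilde X[\varrho]$. So the increment of the argument is within $C\delta\|v\|$ of $((X[v],v),0)$. Since $\mathcal Q$ is quadratic, the increment of $\mathcal J_i$ differs from $J_i(\bar u^i+v)-J_i(\bar u^i)$ by at most $C\delta(\|v\|+\|v\|^2)$. For small $\delta_0$, \eqref{coer} bounds this increment below by $\frac\lambda2\|v\|^2-C\delta\|v\|\ge-C\delta^2$.
\end{proof}

Taking $u=\bar u$ and $\varrho=v/N$ already gives $\varepsilon(\bar u)=O(1/N)$ for the strategies of \cite{CNW}. To pass to actual observations we must control the loop through $h$.

Assume (H5), let $\mathcal A_i$ use \eqref{rule}, and put $w^i=-Kz^i$ and $\zeta^i=z^i-X[w^i]$. Then $w^i=\mathcal T\zeta^i$. Whatever the others do, \eqref{decy} gives
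\[
\dd\zeta^i=A\zeta^i\dd t+D\zeta^i\dd W^0+\Gamma^N\{\dd Y^i+(h-G\zeta^i)\dd t\}.
\]
Let $\hat\xi^{i,N}$ solve \eqref{KB} with gain $\Gamma^N$. By linearity,
\begin{equation}\label{split}
w^i=w^i_*+\mathcal Sh,\qquad w^i_*=\mathcal T\hat\xi^{i,N},
\end{equation}
where $\mathcal Sh=\mathcal T\zeta$ and
\begin{equation}\label{S}
\dd\zeta=[(A-\Gamma^NG)\zeta+\Gamma^Nh]\dd t+D\zeta\dd W^0,\qquad\zeta_0=0 .
\end{equation}
The following estimates are proved in Appendix \ref{appB}.

\begin{lemma}\label{loop}
Assume (H1)--(H5).

(i) $\|w^i_*-\bar w^i\|^2\le C\,\PP(\tau_N<T)^{1/2}$ and $\E|h^0+\mathcal Lw_*^{(N)}|_2^8\le CN^{-4}$.

(ii) For $s\in[0,1]$ and $f\in L^2_{\mathscr G}$, the equation $h=f+s\mathcal L\mathcal Sh$ has a unique solution. It lies in $L^2_{\mathscr G}$, and
\[
\|\mathcal Sh\|\le M_N\|f\|,\qquad M_N=Ce^{C\sqrt{a_N}}=N^{o(1)} .
\]
Under (VO), also $\|\mathcal Sh\|\le C(\E|f|_2^8)^{1/8}$.
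\end{lemma}

\begin{theorem}\label{main}
Assume (H1)--(H4). For all large $N$ there is an implementable profile $u$, in which all agents use the same feedback rule and $\max_i\|u^i\|\le C$, such that $\varepsilon_N=\max\{\varepsilon(u),\varepsilon^{\rm fb}(u)\}$ has the following properties.

(i) $\varepsilon_N\to0$.

(ii) Under (H5), the rule can be taken to be \eqref{rule}, and $\varepsilon_N\le C\exp(-c(\log\log N)^2)$.

(iii) Under (H5) and (VO), the same rule gives $\varepsilon_N\le C/N$.
\end{theorem}
\begin{proof}
\textbf{Step 1: parts (ii) and (iii).} By \eqref{decy} and \eqref{split}, the closed-loop system is equivalent to
\[
h=h^0+\mathcal Lw_*^{(N)}+\mathcal L\mathcal Sh .
\]
By Lemma \ref{loop} it has a unique solution, and the resulting profile is implementable. Since $u^i-\bar u^i=w^i_*-\bar w^i+\mathcal Sh$, \eqref{tail} gives
\[
\|u^i-\bar u^i\|^2\le C\,\PP(\mathcal E_T\ge a_N)^{1/2}+CM_N^2/N\le Ce^{-c(\log\log N)^2}.
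\]
Under (VO), the last assertions of Lemmas \ref{filter} and \ref{loop} improve this to $Ce^{-ca_N}+C/N\le C/N$.

Let $\mathcal A_i$ deviate by $v\in\U$. If the others keep their controls, then $\varrho=v/N$. If they keep the rule \eqref{rule}, the change $h'$ of $h$ is the unique solution of
\[
h'=\tfrac1N\mathcal Lv+(1-\tfrac1N)\mathcal L\mathcal Sh',\qquad\text{and}\qquad\varrho=\tfrac1Nv+(1-\tfrac1N)\mathcal Sh' .
\]
In both cases $\|\varrho\|\le CM_N\|v\|/N\le N^{-1/2}\|v\|$ for large $N$. Lemma \ref{pert} gives (ii) and (iii).

\textbf{Step 2: part (i).} Fix $\delta\in(0,\delta_0]$. Adapted step processes are dense in $L^2_{\mathscr H^i}$. Bounded Lipschitz functions of finitely many values of $(Y^i,W^0)$ on $[0,t]$ are dense in $L^2(\mathscr H^i_t)$. Hence there are times $0=t_0<\dots<t_k=T$ and a process
\[
w^i_{\delta,t}=f_l(Y^i,W^0),\quad t\in(t_l,t_{l+1}],\qquad\text{with}\quad\|w^i_\delta-\bar w^i\|\le\delta/2 .
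\]
Here $f_l$ is bounded, depends only on the paths up to $t_l$, and is uniformly Lipschitz in its first argument for $|\cdot|_\infty$. The times and functions do not depend on $i$ or $N$. Subtracting $\E[f_l(Y^i,W^0)|\F^0_{t_l}]$ preserves all these properties, because $\bar w^i$ is conditionally centered. So we may assume that $w^i_\delta$ is centered given $W^0$, and then $\|w^{(N)}_\delta\|\le CN^{-1/2}$.

On $(t_l,t_{l+1}]$, let $\mathcal A_i$ play $u^0+w^i$, where
\[
w^i_t=f_l\Big(y^i-\int_0^\cdot(g^0+GX[w^i]+Hw^i)\dd s,\ W^0\Big).
\]
This is a recursion in $l$. It defines an implementable profile and remains well posed after a deviation. By \eqref{decy}, the first argument of $f_l$ equals $Y^i+\int_0^\cdot h\,\dd s$. Let $d_l=\max_j\|(w^j-w^j_\delta)\mathbf 1_{[0,t_l]}\|$. Then $d_0=0$ and
\[
d_{l+1}\le C_\delta\|h\mathbf 1_{[0,t_l]}\|\le C_\delta(N^{-1/2}+d_l),
\]
where $C_\delta$ does not depend on $N$. So $d_k\le C_\delta N^{-1/2}$.

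After a deviation $v$, let $d_l'$ be the largest norm on $[0,t_l]$ of the change in another agent's control. In the same way $d'_{l+1}\le C_\delta(\|v\|/N+d'_l)$, so $\|\varrho\|\le C_\delta\|v\|/N$. Lemma \ref{pert} now bounds both errors by $C\delta^2$ for $N\ge N(\delta)$, with $C$ independent of $\delta$. Letting $\delta$ tend to zero slowly with $N$ proves (i).
\end{proof}

For profiles bounded in $L^2$, assumption (H4) cannot be weakened.

\begin{proposition}\label{nec}
Assume (H1)--(H2). Suppose that along a sequence $N\to\infty$ there are profiles $u\in\U^N$ with $\max_i\|u^i\|$ bounded and $\varepsilon(u)\to0$. Then (H4) holds.
\end{proposition}
\begin{proof}
Let $v\in L^2_{\F^0}$ with $\|v\|=1$, and let $0<s\le1$. Testing the deviations $\pm sv$ and using \eqref{decx}, we get
\[
\big|\partial_v\mathcal Q\big((x^i,u^i),(x^{(N)},u^{(N)})\big)\big|\le\varepsilon(u)/s+C(s+1/N),
\]
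where $C$ also depends on the bound for $\|u^i\|$. The derivative is affine in $(x^i,u^i)$, so averaging over $i$ replaces this pair by $(x^{(N)},u^{(N)})$. Since $v$ and $X[v]$ are $\F^0$-adapted, we may then condition the averages on $\F^0_t$. The conditioned pair solves \eqref{x0} with control $\check u^N_t=\E[u^{(N)}_t|\F^0_t]$. By \eqref{dual}, $\limsup_N\|\mathcal M(\check u^N)\|\le Cs$ for every $s$. The map $\mathcal M$ is weakly continuous, so any weak limit point of the bounded sequence $\check u^N$ is a zero of $\mathcal M$.
\end{proof}

\subsection{Lower bounds}
The next lemma says that small decentralized corrections cannot stabilize an unstable average. It assumes no regularity of the strategies. Its proof is in Appendix \ref{appC}.

\begin{lemma}\label{barrier}
On a filtered probability space, let $(\mathsf B^1,\dots,\mathsf B^N)$ be a standard Brownian motion on $[0,1]$. Let $\vartheta^1,\dots,\vartheta^N$ be independent standard normal variables, measurable at time $0$. Let $u^1,\dots,u^N$ be progressively measurable with paths in $L^2(0,1)$, and put
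\[
\mathsf Y^i_t=\vartheta^it+\mathsf B^i_t,\qquad\mathsf y^i_t=\mathsf Y^i_t+\int_0^tu^{(N)}_s\dd s .
\]
Suppose $u^i=\phi^i(\mathsf y^i)$ for Borel maps $\phi^i:C[0,1]\to L^2(0,1)$. Then, for every $\Lambda>0$ and every interval $J$ of length $N^{-1/2}$,
\[
\PP\Big(\frac1N\sum_{i=1}^N|u^i-\Lambda\mathsf y^i|_2^2\le10^{-3},\ \ \mathsf y^{(N)}_1\in J\Big)\le2e^{-\Lambda/8}.
\]
\end{lemma}

We apply it to the following game. Take $n=d=2$, $m=1$, $T=3$, $x=0$, $R=\check\sigma=1$, and let $\tilde\sigma$ be the identity. Put
\begin{equation}\label{game}
\begin{gathered}
\sigma=\begin{pmatrix}1&0\\1&0\end{pmatrix}\mathbf 1_{[0,1]},\qquad
D=\begin{pmatrix}0&0\\0&1\end{pmatrix}\mathbf 1_{(1,2]},\qquad
G=\begin{pmatrix}1&0\\0&0\end{pmatrix}\mathbf 1_{(2,3]},\\
\bar H=\begin{pmatrix}1\\0\end{pmatrix}\mathbf 1_{(2,3]},\qquad
S_t=-\begin{pmatrix}0\\t-1\end{pmatrix}\mathbf 1_{(2,3]}(t),\qquad Q=SS^\top .
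\end{gathered}
\end{equation}
All other coefficients vanish. Thus $\mathcal J_i=\frac12\|u^i+S^\top x^i\|^2$, and the agents interact only through their observations. Assumptions (H1)--(H5) hold with $\Pi=0$ and $(x^0,u^0)=0$. The asymmetric Riccati equation of \cite{CNW} has the solution $\Sigma=0$, so the hypotheses of that paper hold too.

\begin{theorem}\label{lower}
Let $\varepsilon^*_N$ be the infimum of $\varepsilon(u)$ over all implementable profiles.

(i) In the game \eqref{game},
\[
\varepsilon^*_N=\exp\big(-(\tfrac12+o(1))(\log\log N)^2\big).
\]

(ii) There is a game satisfying (H1)--(H5) and (VO) with $\varepsilon_N^*\ge c/N$ for all $N\ge2$.

In both games $\mathcal J_i$ does not depend on $u^{-i}$, so $\varepsilon^{\rm fb}(u)=\varepsilon(u)$ whenever the former is defined.
\end{theorem}
\begin{proof}
(i) Let $\vartheta^i$ be the first component of $W^i_1$, and let $\Lambda=\exp(W^0_2-W^0_1-\frac12)$. Then $x^i_t=(\vartheta^i,\Lambda\vartheta^i)^\top$ for $t\ge2$. On $[2,3]$ we use the time $s=t-2$. Let $\mathsf B^i_s,\mathsf Y^i_s,\mathsf y^i_s$ be the first components of the increments of $\overline W^i,Y^i,y^i$ over $[2,2+s]$. They are related as in Lemma \ref{barrier}. Since $\E[\vartheta^i|\mathscr H^i_{2+s}]=\mathsf Y^i_s/(1+s)$, we have $\bar u^i=0$ before time $2$ and $\bar u^i_{2+s}=\Lambda\mathsf Y^i_s$.

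\textbf{Step 1: the lower bound.} Let $u$ be implementable. Here $\mathcal J_i(u)=J_i(u^i)$, so the deviation to $\bar u^i$ and \eqref{coer} give
\begin{equation}\label{gap}
\varepsilon(u)\ge\frac\lambda2\E\Delta^2-\frac CN,\qquad\Delta^2=\frac1N\sum_i|u^i_{2+\cdot}-\Lambda\mathsf Y^i|_2^2 .
\end{equation}
Let $\mathscr K$ be the $\sigma$-field generated by $W^0$, by the second components of all $\overline W^j$, and by their first components on $[0,2]$. It is independent of $(\vartheta^j,\mathsf B^j)_j$, and $(\mathsf B^j)_j$ is a Brownian motion for $\F_{2+s}\vee\mathscr K$. Given $\mathscr K$, the number $\Lambda$ is fixed and $u^i_{2+\cdot}$ is a Borel function of $\mathsf y^i$. Thus Lemma \ref{barrier} applies under the conditional law.

We have $|\mathsf y^i-\mathsf Y^i|_\infty\le|u^{(N)}_{2+\cdot}|_2\le\Delta+\Lambda|\mathsf Y^{(N)}|_\infty$, and hence
\[
\Big(\frac1N\sum_i|u^i_{2+\cdot}-\Lambda\mathsf y^i|_2^2\Big)^{1/2}\le(1+\Lambda)\Delta+\Lambda^2|\mathsf Y^{(N)}|_\infty .
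\]
Suppose $\Lambda\ge1$, $\Delta\le(100\Lambda)^{-1}$ and $|\mathsf Y^{(N)}|_\infty\le(100\Lambda^2)^{-1}$. Then the right side is at most $0.03<10^{-3/2}$, and $|\mathsf y^{(N)}_1|\le\frac12$. Cover $[-\frac12,\frac12]$ by at most $2\sqrt N$ intervals of length $N^{-1/2}$. Since $\E|\mathsf Y^{(N)}|^2_\infty\le C/N$, Lemma \ref{barrier} and Chebyshev's inequality give, on $\{\Lambda\ge1\}$,
\[
\PP\big(\Delta\le(100\Lambda)^{-1}\,\big|\,\mathscr K\big)\le4\sqrt Ne^{-\Lambda/8}+C\Lambda^4/N .
\]
For large $N$ this is at most $\frac12$ on $\{8\log N\le\Lambda\le16\log N\}$. As $\log\Lambda$ is normal with variance one,
\[
\E\Delta^2\ge\frac{\PP(8\log N\le\Lambda\le16\log N)}{2(1600\log N)^2}=\exp\big(-(\tfrac12+o(1))(\log\log N)^2\big).
\]
This bound does not depend on $u$, and it dominates the term $C/N$ in \eqref{gap}.

\textbf{Step 2: the upper bound.} Take $u^i=0$ before time $2$ and $u^i_{2+s}=\Lambda\mathsf y^i_s\mathbf 1_{\{\Lambda\le\frac14\log N\}}$. On $\{\Lambda\le\frac14\log N\}$, the common difference $\pi=\mathsf y^i-\mathsf Y^i$ solves $\dot\pi=\Lambda(\pi+\mathsf Y^{(N)})$, so $|\pi|_\infty\le e^\Lambda|\mathsf Y^{(N)}|_\infty$. The profile is implementable, and
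\[
\|u^i-\bar u^i\|^2\le\frac{C(\log N)^2}{\sqrt N}+C\E\big[\Lambda^2\mathbf 1_{\{\Lambda>\frac14\log N\}}\big]=\exp\big(-(\tfrac12+o(1))(\log\log N)^2\big).
\]
Lemma \ref{pert} completes the proof of (i).

(ii) Take $n=m=d=T=1$, $\bar\sigma=\tilde\sigma=\check\sigma=Q=R=\alpha_1=\alpha_2=1$ and $S=-1$, with everything else zero. The assumptions hold with $\Pi=0$ and $u^0=0$. Here $x^i=y^i=\overline W^i$ and $\mathcal J_i=\frac12\|u^i-x^i+x^{(N)}\|^2$. The deviation to $x^i-x^{(N)}$ costs zero. An implementable $u^i$ is independent of $(\overline W^j)_{j\ne i}$, jointly with $x^i$, so it costs at least $(N-1)/(4N^2)$.
\end{proof}

\begin{remark}\label{infinite}
(i) The stopping in \eqref{rule} cannot be omitted. In the game \eqref{game}, the unstopped rule is $u^i_{2+s}=\Lambda\mathsf y^i_s$. It gives
\[
\E\big[|u^{(N)}_{2+s}|^2\,\big|\,\Lambda\big]\ge\frac{\Lambda(e^{2\Lambda s}-1)}{2N}.
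\]
A lognormal variable has no exponential moment, so every agent has infinite cost for every $N$.

(ii) The deviation used in Theorem \ref{lower}(i) needs only the pooled observations. They determine the other agents' controls, so the deviator can subtract $\int\bar Hu^{(N)}\dd t$ from $y^i$. We claim no lower bound against deviations restricted to $(y^i,\theta)$.
\end{remark}

\section{Application}\label{sec5}
Consider Problem (EX) with constant scalar coefficients, with $F,G,\tilde\sigma$ nonzero and $\alpha\ne1$. The control weight is zero, $L_T=\gamma$, $l_T=-\frac12$ and $\alpha_3=\alpha$. Assumption (H3) holds with
\[
K=\frac{B+DF}{F^2},\qquad\Pi_t=\gamma e^{(2A+D^2-F^2K^2)(T-t)} .
\]
Put $\Sigma=(1-\alpha)\Pi$, and let $\dot\rho+(A-BK)\rho+\Sigma b=0$ with $\rho_T=-\frac12$. Substitution shows that
\[
u^0=-Kx^0-\frac{B\rho}{F^2\Sigma},\qquad\varphi=\Sigma x^0+\rho,\qquad\eta=-\frac BF\varphi
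\]
solve the consistency system. Assumption (H5) is clear, and (VO) holds because $G\ne0$. Theorem \ref{main}(iii) therefore gives the following result.

\begin{proposition}
Under these conditions, for arbitrary $D,\bar G,\bar H$ and $T$, the rule \eqref{rule} is an implementable $O(1/N)$-Nash equilibrium of Problem (EX), whether or not the other investors react to a deviation.
\end{proposition}

The restriction $\alpha\ne1$ is needed when $B\ne0$. For $\alpha=1$ the backward equation has the deterministic solution $\varphi_t=-\frac12e^{A(T-t)}$, $\eta=0$. Then $\mathcal M(u^0)=B\varphi\ne0$ for every $u^0$, and Proposition \ref{nec} excludes asymptotic equilibria bounded in $L^2$.

\section{Conclusion}
Under a relaxed compensator and a solvable consistency system, the game of \cite{CNW} has asymptotic Nash equilibria that the agents can compute from their own observations. With bounded noise coefficients and non-degenerate observation noise, the worst-case error against pooled-information deviations has the form $\exp(-c(\log\log N)^2)$. It improves to the order $1/N$ under (VO). The slow rate comes from common-noise paths on which the filter gain is of order $\log N$ and amplifies the fluctuation of the population average. Condition (VO) is only sufficient for the fast rate, and we have not obtained a rate for degenerate observation noise.

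\appendix
\section{Proof of Lemma \ref{filter}}\label{appA}
Condition on $W^0$. By \eqref{Phi}, the signal $\Phi^{-1}\xi^i$ has zero drift and noise $\Phi^{-1}(\sigma\dd W^i+\bar\sigma\dd\overline W^i)$, and it is observed through the matrix $G\Phi$. These coefficients are now bounded and deterministic. The Kalman--Bucy theorem with correlated noises \cite[Theorem 10.3]{LS} shows that the conditional mean $\mu$ and covariance $p$ of this signal satisfy
\[
\dd\mu=\Phi^{-1}\Gamma(\dd Y^i-G\Phi\mu\,\dd t),\qquad
\dot p=\Phi^{-1}\big(\sigma\sigma^\top+\bar\sigma\bar\sigma^\top-\Gamma\tilde\sigma\tilde\sigma^\top\Gamma^\top\big)(\Phi^{-1})^\top,
\]
where $\Gamma$ is formed from $P=\Phi p\Phi^\top$. At time $t$, both depend on $W^0$ only up to $t$. It\^o's formula for $\hat\xi^i=\Phi\mu$ and for $P$ gives \eqref{P}--\eqref{KB}.

For $k\ge1$, It\^o's formula and Gronwall's inequality give $\E(1+|\xi^i_t|^2)^k\le e^{Ck^2}$. Also $|\Gamma|\le C(1+\tr P)$ and $\tr P_t\le\E[|\xi^i_t|^2|\F^0_T]$. By Jensen's inequality, $\E\mathcal E_T^k\le e^{C_1k^2}$ with $C_1$ independent of $k$. Markov's inequality with $k=(\log a)/(2C_1)$ proves \eqref{tail} for large $a$, and enlarging $C$ covers all $a\ge1$.

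Under (VO), $|DP|\le C|GP|\le C(1+|\Gamma|)$. This bounds both $|\tr(DP)|$ and $\tr(DPD^\top)$ by $C(1+|\Gamma|)$. Moreover $\tr(\Gamma\tilde\sigma\tilde\sigma^\top\Gamma^\top)\ge c|\Gamma|^2$. Apply \eqref{P} to $e^{-\nu t}\tr P_t$ with $\nu=2\sup_t|A_t|$. Since $P\ge0$, we obtain
\[
c\mathcal E_T\le C+M_T,\qquad\langle M\rangle_T\le C(1+\mathcal E_T),
\]
for the local martingale $M_t=2\int_0^te^{-\nu s}\tr(DP)\dd W^0$. For small $\kappa>0$ it follows that
\[
\kappa M_T-\tfrac12\kappa^2\langle M\rangle_T\ge\tfrac12\kappa c\,\mathcal E_T-C .
\]
The exponential of the left side has expectation at most one. This proves the last assertion.\qed

\section{Proof of Lemma \ref{loop}}\label{appB}
(i) In the notation of Appendix \ref{appA}, $\hat\xi^{i,N}_t=\Phi_t\mu_{t\wedge\tau_N}$. Given $W^0$, the time $\tau_N$ is fixed and $\Phi^{-1}\xi^i$ is a martingale. So $\hat\xi^{i,N}_t$ is the conditional mean of $\xi^i_t$ given $W^0$ and the path of $Y^i$ up to $t\wedge\tau_N$. By Jensen's inequality, $\hat\xi^{i,N}_t$ and $\hat\xi^i_t$ have eighth moments bounded uniformly in $t$ and $N$. They coincide on $\{\tau_N=T\}$. The Cauchy--Schwarz inequality and the boundedness of $\mathcal T$ give the first estimate.

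The linear SDE defining $\mathcal T$ also gives $\sup_t\E|w^i_{*,t}|^8\le C$. Given $W^0$, the $w^i_*$ are independent and centered. The Marcinkiewicz--Zygmund inequality then yields $\sup_t\E|w^{(N)}_{*,t}|^8\le CN^{-4}$. By the eighth-moment versions of \eqref{basic}, the same bound holds for $\mathcal Lw_*^{(N)}$ and for $h^0$.

(ii) Let $\zeta$ be as in \eqref{S}, and put $\mathbf Z=(\zeta,X[\mathcal Sh],\tilde X[\mathcal Sh])$. Both $\mathcal Sh=-K(\zeta+X[\mathcal Sh])$ and $\mathcal L\mathcal Sh$ are bounded matrices times $\mathbf Z$. The equation for $h$ is therefore equivalent to a linear SDE
\[
\dd\mathbf Z=(\mathbf A\mathbf Z+\mathbf f)\dd t+\mathbf D\mathbf Z\,\dd W^0,\qquad\mathbf Z_0=0,\qquad\mathbf f=(\Gamma^Nf,0,0).
\]
Its coefficients are $\F^0$-adapted, with $|\mathbf A|\le C_1(1+|\Gamma^N|)$ and $|\mathbf D|\le C_1$ uniformly in $s$ and $N$. It has a unique solution, and this solution is $\mathscr G$-adapted.

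Put $\Theta_t=C_1\int_0^t|\Gamma^N|\dd s$, so that $\Theta_T\le C\mathcal E_{\tau_N}^{1/2}$. The process $\mathbf Z'=e^{-\Theta}\mathbf Z$ solves a linear SDE with the same diffusion matrix. Its drift matrix $\mathbf A'$ satisfies $\langle\mathbf A'z,z\rangle\le C_1|z|^2$. For $k=2,4$, It\^o's formula for $|\mathbf Z'|^k$ and the inequalities of Burkholder--Davis--Gundy, Young and Gronwall give
\[
\E|\mathbf Z'|_\infty^k\le C\,\E\Big(\int_0^T|\mathbf f|\dd t\Big)^k\le C\,\E\big[\mathcal E_{\tau_N}^{k/2}|f|_2^k\big].
\]
Since $\mathcal E_{\tau_N}\le a_N$, the case $k=2$ gives the bound with $M_N$. Under (VO), the case $k=4$ and Lemma \ref{filter} give
\[
\|\mathcal Sh\|^2\le C\big(\E e^{4\Theta_T}\big)^{1/2}\big(\E\mathcal E_T^4\big)^{1/4}\big(\E|f|_2^8\big)^{1/4}\le C\big(\E|f|_2^8\big)^{1/4}.
\]
This completes the proof.\qed

\section{Proof of Lemma \ref{barrier}}\label{appC}
\textbf{Step 1: a change-of-measure inequality.} Let $\mathsf B$ be a standard Brownian motion of any dimension, and let $\vartheta$ be measurable at time $0$. Let $k$ be progressively measurable with $|k|_2<\infty$ almost surely. For a bounded Borel function $\Psi$ and an event $O$ of probability $e^{-\ell}$, we claim that
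\begin{equation}\label{gir}
\E\Big[\Psi\Big(\vartheta,\mathsf B+\int_0^\cdot k\,\dd s\Big)\,\Big|\,O\Big]\le2\ell+\E\big[|k|_2^2\,\big|\,O\big]+\log\E e^{\Psi(\vartheta,\mathsf B)} .
\end{equation}
Write $\Psi^k$ for the variable on the left, and put $Z^\pm=\exp(\pm\int_0^1k^\top\dd\mathsf B-\frac12|k|_2^2)$. Then $\E Z^+\le1$ and $\E[Z^-e^{\Psi^k}]\le\E e^{\Psi^0}$. For bounded $|k|_2$, the second inequality is an equality by Girsanov's theorem. In general, stop $k$ when $\int|k|^2\dd s$ reaches $j$, restrict to $\{|k|_2^2<j\}$, and let $j\to\infty$. The Cauchy--Schwarz inequality now gives
\[
\E\exp\big(\tfrac12\Psi^k-\tfrac12|k|_2^2\big)=\E\big[(Z^-e^{\Psi^k})^{1/2}(Z^+)^{1/2}\big]\le\big(\E e^{\Psi^0}\big)^{1/2}.
\]
Restricting to $O$ and applying Jensen's inequality proves \eqref{gir}.

From now on, $O$ is the event in the lemma. We may assume $\PP(O)=e^{-\ell}>0$, and we write $\E'=\E[\,\cdot\,|O]$. Put
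\[
\psi^i(y)=\phi^i(y)-\Lambda y,\qquad f=\frac1N\sum_i\psi^i(\mathsf y^i),\qquad h=u^{(N)}=\Lambda\mathsf y^{(N)}+f .
\]
Then
\begin{equation}\label{mean}
\dd\mathsf y^{(N)}=(\Lambda\mathsf y^{(N)}+f)\dd t+\dd\mathsf Y^{(N)} .
\end{equation}
We compare the scaled conditional variances
\[
U=N\,\E'|f-\E'f|_2^2,\qquad V=N\,\E'|h-\E'h|_2^2 .
\]
The first is finite because $|f|_2^2\le10^{-3}$ on $O$.

\textbf{Step 2: a bound for $V$.} Let $(\mathcal Vg)_t=\Lambda\int_t^1e^{-\Lambda(s-t)}g_s\dd s$. On $L^2(0,1)$, this operator has norm at most $1$ and squared Hilbert--Schmidt norm at most $\Lambda/2$. Solving \eqref{mean} backward from time $1$ gives
\[
h_t=\Lambda e^{-\Lambda(1-t)}\mathsf y^{(N)}_1+f_t-(\mathcal Vf)_t-\mathsf n_t,\qquad
\mathsf n_t=\Lambda\int_t^1e^{-\Lambda(s-t)}\dd\mathsf Y^{(N)}_s .
\]
Under $\PP$, $\sqrt N\mathsf n$ is centered Gaussian in $L^2(0,1)$ with covariance $\mathcal V\mathcal V^*+\mathcal V1\otimes\mathcal V1$. Its eigenvalues satisfy $\lambda_j\le2$ and $\sum_j\lambda_j\le1+\Lambda/2$. Therefore
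\[
\E e^{N|\mathsf n|_2^2/8}=\prod_j(1-\lambda_j/4)^{-1/2}\le e^{(1+\Lambda/2)/4},
\]
and Jensen's inequality gives $N\E'|\mathsf n|_2^2\le8\ell+\Lambda+2$. On $O$, the variable $\mathsf y^{(N)}_1$ lies in an interval of length $N^{-1/2}$. Hence $V$ is finite, and
\begin{equation}\label{V}
V\le3\big(\tfrac12\Lambda+4U+8\ell+\Lambda+2\big).
\end{equation}

\textbf{Step 3: a bound for $U$.} This is the step that uses decentralization. For $g_1,\dots,g_N\in L^2(0,1)$, put
\[
\mathcal N(g_1,\dots,g_N)=\frac{|\sum_ig_i|_2^2}{4\sum_i|g_i|_2^2}\le\frac N4,
\]
with $0/0=0$. If the $g_i$ are independent symmetric random elements, then
\begin{equation}\label{self}
\E e^{\mathcal N(g_1,\dots,g_N)}\le\sqrt2 .
\end{equation}
To see this, multiply the $g_i$ by independent random signs $\epsilon_i$ and condition on the $g_i$. With $s_t^2=\sum_ig_i(t)^2$, the exponent is the average of $\frac14(\sum_i\epsilon_ig_i(t)/s_t)^2$ under the probability measure proportional to $s_t^2\dd t$. By Jensen's inequality, it suffices to treat $Z=\sum_i\epsilon_ia_i$ with $\sum_ia_i^2=1$. For an independent standard normal $\mathsf g$, we have $\E e^{Z^2/4}=\E e^{Z\mathsf g/\sqrt2}\le\E e^{\mathsf g^2/4}=\sqrt2$.

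Take an independent copy of the whole system, marked by a tilde, and let $\pi_t=\int_0^t\E'h_s\,\dd s$. Apply \eqref{gir} to the $2N$ Brownian motions, the event $O\times\tilde O$, and
\[
\Psi=\mathcal N\Big(\big(\psi^i(\mathsf Y^i+\pi)-\psi^i(\tilde{\mathsf Y}^i+\pi)\big)_{i\le N}\Big).
\]
The arguments of $\mathcal N$ are independent and symmetric, so \eqref{self} applies. Shift each $\mathsf B^i$ by the drift $h-\E'h$ and each $\tilde{\mathsf B}^i$ by $\tilde h-\E'h$. The arguments become $\psi^i(\mathsf y^i)-\psi^i(\tilde{\mathsf y}^i)$. Their sum is $N(f-\tilde f)$, and on $O\times\tilde O$ their squared norms add up to at most $4\cdot10^{-3}N$. So the left side of \eqref{gir} is at least $2U/(16\cdot10^{-3})=125U$. With \eqref{V}, we get
\[
125U\le4\ell+2V+1\le24U+52\ell+9\Lambda+13 .
\]
Consequently,
\begin{equation}\label{Ub}
U\le\ell+\tfrac1{10}\Lambda+\tfrac15 .
\end{equation}

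\textbf{Step 4: instability.} Define, pathwise by integration by parts,
\[
Z(\vartheta,\mathsf B)=\int_0^1e^{\Lambda(1-s)}\big(\E'f_s\,\dd s+\dd\mathsf Y^{(N)}_s\big).
\]
This variable is Gaussian with variance at least $(e^{2\Lambda}-1)/(2\Lambda N)\ge e^\Lambda/N$. Hence $\PP(Z\in J)\le e^{-\Lambda/2}$, and $\Psi=\frac\Lambda2\mathbf 1_J(Z)$ satisfies $\E e^\Psi\le2$. Shift each $\mathsf B^i$ by the drift $f-\E'f$. By \eqref{mean}, this turns $Z$ into $\mathsf y^{(N)}_1$, which belongs to $J$ on $O$. Thus \eqref{gir} and \eqref{Ub} give
\[
\tfrac12\Lambda\le2\ell+U+\log2\le3\ell+\tfrac1{10}\Lambda+1 .
\]
It follows that $\ell\ge\Lambda/8-\log2$, which is the assertion.\qed

\end{document}
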